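# Three critical batch sizes for averaged stochastic gradient descent with momentum: variance inflation and independence from the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A momentum weight $\gamma$ widens the range of stable learning rates by a factor of order $(1-\gamma)^{-1}$. For large enough batches, averaged stochastic gradient descent with momentum (SGDM) also has the classical Polyak–Ruppert limit. We ask how large the batch size $B$ must be for both properties to hold at once, and what happens when it is smaller. For generic smooth losses and $\gamma\to1$, there are three critical sizes. Above $(1-\gamma)^{-1}$, the iterates concentrate at the minimizer and their centered average is asymptotically normal. It has the classical covariance exactly when $B\gg(1-\gamma)^{-3}$; below this size, an explicit second Gaussian component dominates. A further transition occurs at $(1-\gamma)^{-2}$. Above it, two runs on the same mini-batches agree. Below it, an exponentially small perturbation of the initial state makes them asymptotically independent, and the central limit theorem holds conditionally on all the data. The results cover ridge logistic regression on almost every design.

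## 1 Introduction

Consider the minimization of an expected loss,
$$x^*=\operatorname{argmin}_{x\in\mathbb R^d}f(x),\qquad f(x)=\mathbb E[f_\xi(x)].$$
Mini-batch SGDM with learning rate $\alpha$ and momentum weight $\gamma$ is the recursion
$$m_{t+1}=\gamma m_t+(1-\gamma)\nabla g_{\eta_t}(x_t),\qquad x_{t+1}=x_t-\alpha m_{t+1}.\tag{1}$$
Here $g_{\eta_t}=B^{-1}\sum_{i=1}^Bf_{\xi_{ti}}$, and the mini-batch $\eta_t$ consists of $B$ fresh independent copies of $\xi$. The output is the average $\bar x_n=N^{-1}\sum_{t=n_0+1}^nx_t$, where $N=n-n_0$.

Tang, Liu, Zhang and Chen (2023) establish two properties of this method. It tolerates learning rates up to $2(1+\gamma)/((1-\gamma)L)$, where $L$ is the largest Hessian eigenvalue. Its average is also asymptotically the same linear function of the data as that of SGD. For non-quadratic losses, both statements require a large batch. When $\alpha$ is a fixed fraction of the upper limit, their sufficient condition amounts to $B\gtrsim(1-\gamma)^{-11}$.

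**What batch size does the wide range of learning rates really require, and what does averaged SGDM return when the batch is smaller?** We answer this by fixing $h=\alpha(1-\gamma)$ and letting $\gamma\to1$, with $B$ and $n$ polynomial in $(1-\gamma)^{-1}$.

1. **Concentration.** If $B\ge(1-\gamma)^{-1-c}$ for some $c>0$, locally initialized iterates settle at distance of order $\sqrt{\alpha/B}$ from $x^*$. The exponent $1$ cannot be lowered.

2. **Variance inflation.** Throughout this range, $\bar x_n$ is asymptotically normal about a deterministic center, with covariance
$$\frac1{NB}\left(V_1+\frac{h^2}{B(1-\gamma)^3}V_2\right).$$
The matrix $V_1$ is the usual sandwich covariance, and $V_2$ is an explicit function of the third derivative of $f$.

3. **Independence from the data.** If $B(1-\gamma)^2\to\infty$, the mini-batches asymptotically determine the fluctuation of $\bar x_n$. If $B(1-\gamma)^2\to0$ and the initial state is slightly randomized, they determine none of it. With continuous data, resampling two of the $nB$ observations produces an asymptotically independent estimator.

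Neither of the last two transitions occurs for quadratic losses.

### 1.1 Related Works

The limit theory of averaging goes back to Polyak and Juditsky (1992). At a constant learning rate, Dieuleveut et al. (2020) expand the bias of averaged SGD, and Mou et al. (2020) compute the covariance correction for linear recursions. Andreyev et al. (2026) and Wang et al. (2026) analyze the interaction of momentum and batch size through quadratic models.

Two recent papers are closest to our setting. Lee et al. (2026) prove that SGDM forgets its initialization geometrically, and deduce a central limit theorem about the stationary mean. For non-quadratic losses, their conditions require $\alpha=O(1-\gamma)$, whereas here $\alpha\asymp(1-\gamma)^{-1}$. Suvorikova et al. (2026) give sharp finite-horizon conditions for the Polyak–Ruppert approximation on quadratics, and sufficient conditions for nonlinear Nesterov averaging. Their heavy-ball variance inflation is an endpoint effect that vanishes as $n$ grows. The relative inflation found here does not depend on $n$.

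The mechanism behind our third result is known as shear-induced chaos (Lin and Young, 2008). Chemnitz and Engel (2023) and Baxendale (2026) prove that it gives positive Lyapunov exponents for planar diffusions. We borrow the idea of comparing entropy production with volume contraction from Furstenberg (1963), Baxendale (1989) and especially Bedrossian et al. (2022), who combine it with shear. Those results concern infinitesimal perturbations. We apply the idea to pairs of trajectories and obtain full asymptotic independence, with a sharp threshold. The argument works in every dimension and allows finitely supported noise. We also use stochastic averaging of action variables, as in Kuksin and Piatnitski (2008), and the standard Poisson-equation method for additive functionals.

## 2 Preliminaries

Write
$$\varepsilon=1-\gamma,\qquad \alpha=h/\varepsilon,\qquad v_t=-\alpha m_t,\qquad z_t=(x_t-x^*,v_t).$$
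The loss, the dimension and $h>0$ are fixed.

**(A1).** The functions $f_\xi$ are $C^\infty$. Uniformly in $\xi$, their Hessians are bounded on $\mathbb R^d$, and their derivatives of each positive order are bounded on a fixed neighborhood of $x^*$. The matrices $\Sigma=\nabla^2f(x^*)$ and $\Omega=\mathbb E[\nabla f_\xi(x^*)\nabla f_\xi(x^*)^\top]$ are positive definite.

We use coordinates in an orthonormal eigenbasis $e_1,\dots,e_d$ of $\Sigma$, with eigenvalues $\kappa_1\le\dots\le\kappa_d=L$. Put $\kappa(\theta)=(2-2\cos\theta)/h$.

**(A2).** We have $hL<4$. The angles $\theta_k\in(0,\pi)$ defined by $\kappa(\theta_k)=\kappa_k$, together with $2\pi$, are linearly independent over $\mathbb Q$.

Let $c_{jk}=\nabla^3f(x^*)[e_j,e_k,\cdot]\in\mathbb R^d$, and define the *twist matrix* by
$$T_{jk}=\frac{\partial_j^2\partial_k^2f(x^*)-c_{jj}^\top\Sigma^{-1}c_{kk}-\sum_{\pm}c_{jk}^\top\big(\Sigma-\kappa(\theta_j\pm\theta_k)\big)^{-1}c_{jk}}{1+\mathbf 1\{j=k\}}.\tag{2}$$

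**(A3).** The matrix $T$ is invertible and has no zero entry.

The inequality $hL<4$ is the limit of the learning-rate condition of Tang et al. (2023). The $\theta_k$ are the frequencies at which the iterates oscillate, and $T$ describes how these frequencies vary with the amplitudes. Assumption (A3) is used only to prove independence.

All limits are taken along sequences of the following kind.

**(R).** We have $\varepsilon\to0$ and, for a fixed $\delta\in(0,1/4]$ that may be arbitrarily small,
$$\varepsilon^{-1-4\delta}\le B\le\varepsilon^{-1/\delta},\qquad 2n_0\le n\le\varepsilon^{-1/\delta},\qquad \frac{n_0\varepsilon}{\log(1/\varepsilon)}\to\infty .$$
The initial states are independent of the mini-batches and satisfy $\|z_1\|\le\varepsilon^{2\delta}$.

The limit laws involve
$$\sigma_k^2=\frac{\Omega_{kk}}{\kappa_k(4-h\kappa_k)},\qquad \beta_k=-\sigma_k^2\Sigma^{-1}c_{kk},\qquad V_1=\Sigma^{-1}\Omega\Sigma^{-1},\qquad V_2=2\sum_{k=1}^d\beta_k\beta_k^\top .$$

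**Example 1.** Consider ridge logistic regression on $K\ge2d$ observations, sampled with replacement. After each feature vector is multiplied by its label $\pm1$, the losses are
$$f_i(x)=\log(1+e^{-a_i^\top x})+\tfrac\nu2\|x\|^2 .$$
Fix $\nu,R_0>0$ with $h(\nu+R_0^2/4)<4$. For Lebesgue-almost every design with $\max_i\|a_i\|<R_0$, assumptions (A1)–(A3) hold and $\sum_k\beta_k\ne0$. In particular, $V_2\ne0$. The proof is in Appendix C.

## 3 Finite-sample Convergence Rates for SGDM

We first show that the iterates stay near $x^*$. Let $t_*$ be the first time at which $\|z_t\|>\varepsilon^\delta$.

**Theorem 1.** *Assume (A1), (A2) and (R). For each integer $p\ge1$ there is a constant $C_p$ such that, for small $\varepsilon$, we have $\mathbb P(t_*\le n+1)\le C_p\varepsilon^p$ and*
$$\mathbb E\big[\|z_t\|^{2p};\,t_*>t\big]\le C_p\Big\{\Big(\frac\alpha B\Big)^p+\Big(1-\frac\varepsilon2\Big)^{t-1}\mathbb E\|z_1\|^{2p}\Big\},\qquad t\ge1.$$

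**Remark.** For a quadratic loss with additive noise, the stationary variance of coordinate $k$ is asymptotic to $2\sigma_k^2h/(B\varepsilon)$. Concentration therefore fails when $B=O(\varepsilon^{-1})$.

**Comparison to existing results.** In regime (R), the constant $M$ of Tang et al. (2023) has order $\varepsilon^{-1}$, and their spectral gap has order $\varepsilon$. Their theorem for general losses then needs $B\gtrsim\varepsilon^{-11}\log^2n$ and an initial error $O(\varepsilon^4)$. Under the additional smoothness and non-resonance assumed here, these exponents become $1+4\delta$ and $2\delta$.

## 4 Averaging and Asymptotic Normality

### 4.1 The limit law of averaged SGDM

Define the usual linear statistic and the inflation ratio by
$$Z_n=-\frac1{\sqrt{NB}}\sum_{t=n_0+1}^n\sum_{i=1}^B\Sigma^{-1}\nabla f_{\xi_{ti}}(x^*),\qquad r=\frac{h^2}{B(1-\gamma)^3}.$$

**Theorem 2.** *Assume (A1), (A2) and (R). There are deterministic vectors $b=b(\gamma,B)\to\sum_k\beta_k$, not depending on the initial state, and random vectors $G_n$ such that*
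$$\sqrt{NB}\Big(\bar x_n-x^*-\frac\alpha Bb\Big)=Z_n+\sqrt r\,G_n+o_{\mathbb P}(1+\sqrt r),\tag{3}$$
*and $(Z_n,G_n)\Rightarrow\mathcal N(0,V_1)\otimes\mathcal N(0,V_2)$.*

The second component has a simple origin. An oscillation in an asymmetric well has its center displaced in proportion to its energy. The energy fluctuates on the time scale $(1-\gamma)^{-1}$, so the averaging window contains only about $N(1-\gamma)$ independent displacements.

Denote the normalized fluctuation by
$$X_n=\sqrt{\frac{NB}{1+r}}\Big(\bar x_n-x^*-\frac\alpha Bb\Big).$$

**Corollary 3.** *Under the assumptions of Theorem 2:*

*(a) If $r\to r_\infty\in[0,\infty]$, then $X_n\Rightarrow\mathcal N\big(0,(V_1+r_\infty V_2)/(1+r_\infty)\big)$. The covariance is read as $V_2$ when $r_\infty=\infty$.*

*(b) If $V_2\ne0$, some deterministic centering of $\sqrt{NB}\,\bar x_n$ converges to $\mathcal N(0,V_1)$ if and only if $B(1-\gamma)^3\to\infty$.*

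*(c) If $\sum_k\beta_k\ne0$, then $\sqrt{NB}(\bar x_n-x^*)\Rightarrow\mathcal N(0,V_1)$ if and only if $\alpha^2n/B\to0$.*

In case (c), the bias $\alpha b/B$ is larger than the second random component. Part (b) shows that removing the bias, even exactly, does not restore the sandwich covariance.

### 4.2 Dependence of the average on the data

Now run (1) twice on the same mini-batches, from states $z_1$ and $z_1'$. Primes refer to the second run, and $\mathsf H$ denotes differential entropy.

**Theorem 4.** *Assume (A1), (A2) and (R).*

*(i) If $B(1-\gamma)^2\to\infty$, then in probability*
$$X_n-X_n'\to0,\qquad \frac B{\alpha N}\sum_{t=n_0+1}^n\|x_t-x_t'\|^2\to0.$$

*(ii) Suppose that $B(1-\gamma)^2\to0$ and (A3) holds. Let $z_1,z_1'$ be i.i.d. with a density satisfying $\mathsf H(z_1)\ge-Cn(1-\gamma)$ for a fixed $C$. Then*
$$(X_n,X_n')\Rightarrow\mathcal N(0,V_2)\otimes\mathcal N(0,V_2).$$
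*The empirical distribution of $\sqrt{B/\alpha}\,(x_t-x^*,x_t'-x^*)$ over $n_0<t\le n$ converges in probability to $\mathcal N(0,\operatorname{diag}(2\sigma_k^2))^{\otimes2}$. For every bounded continuous $\phi$,*
$$\mathbb E[\phi(X_n)\mid\eta_1,\dots,\eta_n]\to\int\phi\,d\mathcal N(0,V_2)\quad\text{in probability}.\tag{4}$$

The entropy condition allows $z_1$ to be uniform on a ball of radius $e^{-n(1-\gamma)}$. By (4), this perturbation accounts for the entire limiting variance. Between the sizes $(1-\gamma)^{-2}$ and $(1-\gamma)^{-3}$, the estimator has the same limit law $\mathcal N(0,V_2)$ but is reproducible. The limit law of a single run therefore does not reveal the transition.

The second part of the next corollary needs no perturbation and permits the usual initialization $m_1=0$.

**Corollary 5.** *Assume (A1)–(A3), (R) and $B(1-\gamma)^2\to0$.*

*(a) Take a fixed number $k$ of runs on the same data, with i.i.d. initial states as in Theorem 4(ii). The mean of their normalized fluctuations converges to $\mathcal N(0,V_2/k)$.*

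*(b) Suppose that $\nabla f_\xi(x)$ has a density whose entropy is bounded below uniformly for $x$ near $x^*$. Start two runs from the same deterministic state, with $\|z_1\|\le\varepsilon^{3\delta}$. Give them identical data, except that $\xi_{11}$ and $\xi_{21}$ are independently resampled. Then $(X_n,X_n')\Rightarrow\mathcal N(0,V_2)^{\otimes2}$.*

## 5 Conclusion

For generic losses at learning rates of order $(1-\gamma)^{-1}$, concentration, reproducibility and the sandwich covariance have critical batch sizes $(1-\gamma)^{-1}$, $(1-\gamma)^{-2}$ and $(1-\gamma)^{-3}$, respectively. A quadratic model detects only the first.

The results are local and asymptotic. Their constants depend on the dimension and on the distance from resonance, and we have not assessed them numerically. The joint law of two runs in the window $B\asymp(1-\gamma)^{-2}$ remains open. So does independence for two arbitrary distinct deterministic initial states.

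## References

Andreyev, A., A. Ananthkumar, M. Walden, T. Poggio, and P. Beneventano (2026). Momentum further constrains sharpness at the edge of stochastic stability. arXiv:2604.14108.

Arnold, V. I. (1989). *Mathematical Methods of Classical Mechanics*, 2nd ed. Springer.

Baxendale, P. H. (1989). Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms. *Probab. Theory Related Fields* 81.

Baxendale, P. H. (2026). Instability of a nonlinear oscillator with small friction and small additive noise. arXiv:2606.11389.

Bedrossian, J., A. Blumenthal, and S. Punshon-Smith (2022). A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations. *Invent. Math.* 227.

Chemnitz, D. and M. Engel (2023). Positive Lyapunov exponent in the Hopf normal form with additive noise. *Comm. Math. Phys.* 402.

Dieuleveut, A., A. Durmus, and F. Bach (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48.

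Furstenberg, H. (1963). Noncommuting random products. *Trans. Amer. Math. Soc.* 108.

Hall, P. and C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Kuksin, S. B. and A. L. Piatnitski (2008). Khasminskii–Whitham averaging for randomly perturbed KdV equation. *J. Math. Pures Appl.* 89.

Lee, Y., J. Zummo, and W. B. Wu (2026). A nonlinear time-series theory for constant-step SGD with momentum. arXiv:2610.16034.

Lin, K. K. and L.-S. Young (2008). Shear-induced chaos. *Nonlinearity* 21.

Mou, W., C. J. Li, M. J. Wainwright, P. L. Bartlett, and M. I. Jordan (2020). On linear stochastic approximation: Fine-grained Polyak–Ruppert and non-asymptotic concentration. *COLT*.

Polyak, B. T. and A. B. Juditsky (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.

Suvorikova, A., D. Dvinskikh, Y. Dorn, and A. Gasnikov (2026). When momentum helps Polyak–Ruppert averaging. arXiv:2610.27990.

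Tang, K., W. Liu, Y. Zhang, and X. Chen (2023). Acceleration of stochastic gradient descent with momentum by averaging: finite-sample rates and asymptotic normality. arXiv:2305.17665.

Wang, J.-N., Z. Huang, K. Li, Z. Wang, and L. Wu (2026). Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728.

Xu, A. and M. Raginsky (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.

## Appendix A Proofs of the finite-sample rates

Take $x^*=0$, and put
$$\tau=\sqrt{\alpha/B}\le\sqrt h\,\varepsilon^{2\delta},\qquad \mathcal D=\{|z|\le\varepsilon^\delta\},\qquad W(x)=\sqrt B\,(\nabla g_\eta(x)-\nabla f(x)),\qquad W=W(0).$$
A superscript $+$ denotes the value after one step. In one-step formulas, expectations are over the fresh mini-batch only. We write $O_*(c)$ for a variable whose $L^p$ norm is at most $C_pc$ for every $p$, uniformly over current states in $\mathcal D$. By Hoeffding's inequality, $W(x)$ and $\nabla W(x)$ are sub-Gaussian uniformly in $B$ and in $x$ near $0$.

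Recursion (1) becomes
$$z^+=F(z)+(y,y),\qquad y=-\varepsilon v-\tau\sqrt{h\varepsilon}\,W(x),\tag{5}$$
where $F(x,v)=(x+v-h\nabla f(x),\,v-h\nabla f(x))$.

### A.1 Normal coordinates

Define
$$\ell_k(z)=\frac{(e^{i\theta_k}-1)x_k+v_k}{2i\sin\theta_k},\qquad \Lambda=\operatorname{diag}(e^{i\theta_k}),\qquad q=\operatorname{diag}(q_k),\quad q_k=\frac{e^{i\theta_k}}{2i\sin\theta_k}.$$
Direct substitution gives
$$\ell\circ DF(0)=\Lambda\ell,\qquad \ell(y,y)=qy,\qquad x_k=2\operatorname{Re}\ell_k,\qquad v_k=2\operatorname{Re}\big((1-e^{-i\theta_k})\ell_k\big).$$
For $\zeta\in\mathbb C^d$, the *actions* are $I_k=|\zeta_k|^2$.

**Lemma 6.** *For every $M\ge4$ there are a polynomial map $\Psi=\ell+O(|z|^2)$ and real polynomials $\omega_k(I)=\theta_k+(SI)_k+O(|I|^2)$ such that*
$$\Psi_k(F(z))=e^{i\omega_k(I(\Psi(z)))}\Psi_k(z)+O(|z|^M).\tag{6}$$
*The derivative of the remainder is $O(|z|^{M-1})$, and $S_{kj}=hT_{kj}/(2\sin\theta_k)$.*

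*Proof.* The map $F$ is a composition of two symplectic shears. We use Birkhoff's theorem (Arnold, 1989, Appendix 7). It states that near an elliptic fixed point whose angles are rationally independent together with $2\pi$, a smooth symplectic map is conjugate, to any finite order, to a rotation of complex coordinates by real angles that are polynomials in the actions.

The linear part of each coordinate is a left eigenvector of $DF(0)$. After rescaling, and complex conjugation if necessary, it equals $\ell_k$. Truncating the Taylor series of the conjugacy gives (6). The remainder is smooth, which gives the derivative bound.

To compute $S$, let $\mathcal R$ be the rotation in (6) and let $X$ be the $x$-component of the local inverse of $\Psi$. The $x$-components of $F(z)$ and $F^{-1}(z)$ sum to $2x-h\nabla f(x)$. Hence
$$h^{-1}(2X-X\circ\mathcal R-X\circ\mathcal R^{-1})=\nabla f(X)+O(|\zeta|^4).$$
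The operation on the left multiplies $\zeta^{\mathbf p}\bar\zeta^{\mathbf p'}$ by $\kappa((\mathbf p-\mathbf p')\cdot\omega(I))$. The linear part of $X$ is $\zeta+\bar\zeta$. At second order, the coefficients of $\bar\zeta_j\zeta_k$ and $\zeta_j\zeta_k$ in $X$ are therefore
$$-(\Sigma-\kappa(\theta_j-\theta_k))^{-1}c_{jk}\quad\text{and}\quad-\frac{(\Sigma-\kappa(\theta_j+\theta_k))^{-1}c_{jk}}{1+\mathbf 1\{j=k\}}.$$
These inverses exist by (A2). Now compare the coefficients of $\zeta_k|\zeta_j|^2$ in the $k$-th component. The cubic coefficient of $X$ cancels, leaving $\kappa'(\theta_k)S_{kj}=T_{kj}$. ∎

Fix $M$ with $\delta(M-1)\ge2$. From now on,
$$\zeta=\Psi(z)/\tau,\qquad R(\zeta)_k=e^{i\omega_k(\tau^2I)}\zeta_k,\qquad (J\zeta)_k=2q_k\operatorname{Re}\big((1-e^{-i\theta_k})\zeta_k\big),\qquad w=\zeta'-\zeta.$$
The map $\Psi$ is bi-Lipschitz near $0$. The diffeomorphism $R$ preserves every action, and $R(\zeta)=\Lambda\zeta+O(\varepsilon^{2\delta}|\zeta|)$ on $\mathcal D$. The symbol $\mathcal P$ denotes a fixed power of $1+|\zeta|$, or of $1+|\zeta|+|\zeta'|$ for two runs. It may change between occurrences.

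### A.2 One-step estimates

**Lemma 7.** *For $z,z'\in\mathcal D$ there are centered variables $U(z)=-\sqrt h\,qW+O_*(\varepsilon^\delta)$, with $U(z')-U(z)=O_*(\tau|w|)$, such that*
$$\zeta^+=R(\zeta)-\varepsilon J\zeta+\sqrt\varepsilon\,U(z)+O_*\big(\varepsilon^{1+\delta}(1+|\zeta|)\big),\tag{7}$$
$$w^+=R(\zeta')-R(\zeta)+\sqrt\varepsilon\,\big(U(z')-U(z)\big)+O_*(\varepsilon|w|).\tag{8}$$

*Proof.* Set $U(z)=-\sqrt h\,D\Psi(F(z))(W(x),W(x))$. Its stated properties follow from $DU=O_*(1)$.

By (5) and Taylor's formula, $\tau(\zeta^+-R(\zeta)-\sqrt\varepsilon U)$ is the sum of three terms:

- the remainder in (6), which is $O(\varepsilon^2|z|)$;
- the damping term $-\varepsilon D\Psi(F(z))(v,v)=-\tau\varepsilon J\zeta+O(\varepsilon|z|^2)$;
- a Taylor remainder $O(|y|^2)=O_*(\varepsilon^2|z|^2+\varepsilon\tau^2)$, where we use that $y$ is surely bounded and $\Psi$ is a polynomial.

This proves (7). The $z$-derivatives of these terms are $O(\varepsilon^2)$, $O(\varepsilon)$ and $O(|y|^2+|y||D_zy|)=O_*(\varepsilon)$, respectively. Integrating along the segment from $z$ to $z'$ gives (8). ∎

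With $\chi_k=-1+i\tan(\theta_k/2)$, direct computation gives
$$2\operatorname{Re}\big(\overline{(\Lambda\zeta)_k}\,q_k\big)=-\frac{\operatorname{Im}\zeta_k}{\sin\theta_k},\qquad 2\operatorname{Re}\big(\overline{(\Lambda\zeta)_k}(J\zeta)_k\big)=I_k+\operatorname{Re}(\chi_k\zeta_k^2),\qquad h|q_k|^2\Omega_{kk}=\sigma_k^2.\tag{9}$$
Taking squared moduli in (7) yields
$$I_k^+-I_k=\sqrt\varepsilon\,\mu_k+O_*(\varepsilon^{1/2+\delta}\mathcal P),\qquad \mu_k=\frac{\sqrt h}{\sin\theta_k}W_k\operatorname{Im}\zeta_k,\tag{10}$$
$$\mathbb E[I_k^+-I_k]=\varepsilon\big(\sigma_k^2-I_k-\operatorname{Re}(\chi_k\zeta_k^2)\big)+O(\varepsilon^{1+\delta}\mathcal P).$$

Call a monomial $\zeta^{\mathbf p}\bar\zeta^{\mathbf p'}$ *oscillating* if $\mathbf p\ne\mathbf p'$, and write "osc" for a fixed linear combination of such monomials. Then $\mathbb E\mu_k^2=2\sigma_k^2I_k+\text{osc}$, and $\mathbb E\mu_j\mu_k=\text{osc}$ for $j\ne k$. Taylor's formula gives, for each multi-index $\mathbf p$,
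$$\varepsilon^{-1}\mathbb E[(I^+)^{\mathbf p}-I^{\mathbf p}]=\sum_kp_k^2\sigma_k^2I^{\mathbf p-e_k}-|\mathbf p|I^{\mathbf p}+\text{osc}+O(\varepsilon^\delta\mathcal P).\tag{11}$$
The same formula holds for the $2d$ actions of two runs, with $\sigma_{d+k}=\sigma_k$. Indeed, every $\mathbb E\mu_j\mu_k'$ is oscillating as a polynomial on $\mathbb C^{2d}$.

### A.3 Proof of Theorem 1

Let
$$Q=1+|\zeta|^2+\varepsilon\sum_k\operatorname{Re}\frac{\chi_k\zeta_k^2}{e^{2i\theta_k}-1}\asymp1+|\zeta|^2.$$
The increment of the last term cancels the oscillating damping term in (9). Thus (7) gives, on $\mathcal D$,
$$Q^+-Q=O_*(\varepsilon Q+\sqrt{\varepsilon Q}),\qquad \mathbb E[Q^+-Q]=-\varepsilon Q+O(\varepsilon+\varepsilon^{1+\delta}Q).$$
By the binomial formula, for small $\varepsilon$,
$$\mathbb E(Q^+)^p\le Q^p\big(1-p\varepsilon+C_p\varepsilon^{1+\delta}+C_p\varepsilon/Q\big)\le(1-\varepsilon/2)Q^p+C_p'\varepsilon.$$
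Iteration gives $\mathbb E[Q_t^p;t_*\ge t]\le(1-\varepsilon/2)^{t-1}\mathbb EQ_1^p+2C_p'$. This proves the moment bound.

Since $y=O_*(\sqrt\varepsilon)$, the probability that $|y|>\varepsilon^\delta$ is smaller than any power of $\varepsilon$. If $t_*=t$ and the last kick satisfies $|y|\le\varepsilon^\delta$, then $z_t$ lies where $\Psi$ is bi-Lipschitz. In that case $Q_t\ge c\varepsilon^{2\delta}/\tau^2$. On the other hand, $1\lesssim Q_1\lesssim\varepsilon^{4\delta}/\tau^2$. Markov's inequality gives $\mathbb P(t_*=t)\le C_p\varepsilon^{2\delta p}$. Sum over $t\le n+1$ and take $p$ large. ∎

## Appendix B Proofs for averaged SGDM

For two runs, let $t_*$ be the first exit time of either. Theorem 1 and the condition on $n_0$ give
$$\sup_{n_0\le t\le n+1}\mathbb E[\mathcal P_t;\,t_*>t]=O(1).\tag{12}$$
We stop all martingales at $t_*$, which changes them only on an event of vanishing probability. Unmarked sums over $t$ run from $n_0+1$ to $n$.

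### B.1 Occupation measures

**Lemma 8.** *Let $\phi$ be a function of the two states, and let $c\ge\varepsilon$ be deterministic. Suppose that, before $t_*$,*
$$\phi=O(\mathcal P),\qquad \phi^+-\mathbb E\phi^+=O_*(\sqrt\varepsilon\,\mathcal P),\qquad \mathbb E\phi^+-\phi=c\,(\psi+o(1)\mathcal P).$$
*Then $N^{-1}\sum_t\psi_t\to0$ in probability.*

*Proof.* Sum the increments of $\phi$ and divide by $Nc$. By (12), the endpoints contribute $O_{\mathbb P}(1/(Nc))$, the martingale contributes $O_{\mathbb P}(\sqrt{N\varepsilon}/(Nc))$, and the errors contribute $o_{\mathbb P}(1)$. Finally, $N\varepsilon\to\infty$. ∎

Let $\Pi_n=N^{-1}\sum_t\delta_{(\zeta_t,\zeta_t')}$. Let $\mathcal G$ be the law of independent circular complex Gaussians with $\mathbb E|\zeta_k|^2=\sigma_k^2$.

**Proposition 9.** *The following limits hold in probability, when tested against continuous functions of polynomial growth.*

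*(a) Each marginal of $\Pi_n$ converges to $\mathcal G$.*

*(b) Under the assumptions of Theorem 4(i), $\int|w|^2d\Pi_n\to0$.*

*(c) Under the assumptions of Theorem 4(ii), $\Pi_n\to\mathcal G\otimes\mathcal G$.*

*Proof of (a) and (b).* By (12), the random measures $\Pi_n$ are tight. Let $\Pi$ be a subsequential limit in distribution. Truncation and (12) show that integrals of continuous functions of polynomial growth converge jointly with the measures. It therefore suffices to identify $\Pi$ almost surely.

Apply Lemma 8 with $c=1$ to a countable dense family of smooth compactly supported functions. By (7), $\Pi$ is almost surely invariant under $(\zeta,\zeta')\mapsto(\Lambda\zeta,\Lambda\zeta')$. By (A2), the powers of $\Lambda$ are dense in the torus $\mathbb T^d$ of coordinate rotations. Hence $\Pi$ is invariant under $\mathbb T^d$, acting simultaneously on both runs.

In particular, oscillating monomials in $\zeta$ integrate to zero. Lemma 8 and (11) give
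$$|\mathbf p|\int I^{\mathbf p}d\Pi=\sum_kp_k^2\sigma_k^2\int I^{\mathbf p-e_k}d\Pi.\tag{13}$$
By induction, $\int I^{\mathbf p}d\Pi=\prod_kp_k!\,\sigma_k^{2p_k}$. These moments determine a product of exponential laws. Together with rotation invariance, this proves (a).

In case (b), $\tau^2=h/(B\varepsilon)=o(\varepsilon)$, so $R(\zeta)=\Lambda\zeta+o(\varepsilon)\mathcal P$. Subtract the two copies of (7) and use (9) to get
$$\mathbb E|w^+|^2-|w|^2=-\varepsilon\Big(|w|^2+\sum_k\operatorname{Re}(\chi_kw_k^2)+o(1)\mathcal P\Big).$$
Each $w_k^2$ integrates to zero by torus invariance. Lemma 8 gives $\int|w|^2d\Pi=0$. ∎

For (c), we first bound the information that the two states retain about the latest mini-batch. Write $\mathsf I$ for mutual information and $\mathbf z_t=(z_t,z_t')$.

**Lemma 10.** *Under the assumptions of Theorem 4(ii), $\sum_{t=1}^n\mathsf I(\eta_t;\mathbf z_{t+1})\le Cn\varepsilon$.*

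*Proof.* For a fixed mini-batch, the update is the composition of $(x,v)\mapsto(x,\gamma v-h\nabla g_\eta(x))$ and $(x,v)\mapsto(x+v,v)$. It is a global diffeomorphism with Jacobian $\gamma^d$. Hence
$$\mathsf H(\mathbf z_{t+1}\mid\eta_t)=\mathsf H(\mathbf z_t)+2d\log\gamma.$$
All these entropies are finite, since the supports are bounded and $\mathsf H(\mathbf z_1)>-\infty$. Therefore
$$\sum_{t=1}^n\mathsf I(\eta_t;\mathbf z_{t+1})=\mathsf H(\mathbf z_{n+1})-2\mathsf H(z_1)+2dn\log(1/\gamma).$$
Comparison with the density proportional to $(1+|\mathbf z|)^{-4d-1}$ gives
$$\mathsf H(\mathbf z_{n+1})\le C+(4d+1)\,\mathbb E\log(1+|\mathbf z_{n+1}|).$$
The right side is bounded. Indeed, $|\mathbf z_{n+1}|\le e^{Cn}$ surely by (A1), and $\mathbb P(t_*\le n+1)=O(1/n)$ by Theorem 1. ∎

*Proof of Proposition 9(c).* We show that the phases of the two runs rotate at different speeds almost everywhere. The main difficulty is to rule out limiting mass on the diagonal $\zeta=\zeta'$.

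**Step 1: retaining the direction of separation.** Before $t_*$, the two states are almost surely distinct. Write $w=\rho u$ with $|u|=1$, and set
$$Y=(\zeta,u,\rho)\in\mathcal Y=\mathbb C^d\times\mathbb S^{2d-1}\times[0,\infty).$$
If $w=0$, assign $u$ a fixed value. Pass to a subsequence along which the empirical measures of $Y_t$ converge in distribution. Call the limit $\Pi$ again, and put $\bar\Pi=\mathbb E\Pi$.

A diffeomorphism $\Theta$ of $\mathbb C^d$ acts on pairs. This action extends smoothly to all of $\mathcal Y$ by
$$\hat\Theta Y=\big(\Theta\zeta,\ \tilde u/|\tilde u|,\ \rho|\tilde u|\big),\qquad \tilde u=\int_0^1D\Theta(\zeta+s\rho u)u\,ds.$$
For $\mathsf e\in\mathbb C^d$, let $\partial_{\mathsf e}$ denote the real directional derivative in $\zeta$, with $u$ and $\rho$ fixed.

Let $\phi\in C_c^\infty(\mathcal Y)$, where the support may meet $\{\rho=0\}$. We claim that, uniformly over distinct states in $\mathcal D$,
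$$\phi(Y^+)=\phi(\hat RY)+\sqrt\varepsilon\,\mathcal M+O_*(\varepsilon),\qquad \mathbb E\mathcal M=0,\qquad \mathcal M=-\sqrt h\,(\partial_{qW}\phi)(\hat RY)+O_*(\varepsilon^\delta).\tag{14}$$

To see this, put $\tilde\phi(\zeta,\tilde u,\rho)=\phi(\zeta,\tilde u/|\tilde u|,\rho|\tilde u|)$. This function is bounded, is smooth away from $\tilde u=0$, and satisfies $\phi(Y^+)=\tilde\phi(\zeta^+,w^+/\rho,\rho)$. For $Y$ in a compact set, $(R\zeta'-R\zeta)/\rho$ has norm $1+O(\tau^2)$. Taylor's formula with (7) and (8) then gives (14). The estimate is uniform as $\rho\to0$ because the errors in (8) are proportional to $\rho$.

Outside a sufficiently large compact set, $\phi$ vanishes near $\hat RY$. By (7), $\phi(Y^+)$ then vanishes except with probability smaller than any power of $\varepsilon$. So (14) holds there with $\mathcal M=0$.

**Step 2: two invariances.** Lemma 8 and (14), with $c=1$, show that $\Pi$ is invariant under $\hat\Lambda$. It is therefore invariant under the lifted torus $\mathbb T^d$.

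Define the twist flow $\Theta_s(\zeta)_k=e^{is(SI)_k}\zeta_k$, and let $\mathcal X$ be the generator of $\hat\Theta_s$. For torus-invariant $\phi\in C_c^\infty(\mathcal Y)$,
$$\phi(\hat RY)-\phi(Y)=\tau^2\mathcal X\phi(Y)+O(\tau^4).$$
In the present regime, $\varepsilon=o(\tau^2)$. Lemma 8 with $c=\tau^2$ gives $\int\mathcal X\phi\,d\Pi=0$. The flow commutes with the torus, so averaging over the torus extends this identity to every $\phi\in C_c^\infty(\mathcal Y)$. Using a countable $C^1$-dense family, we conclude that $\Pi$ is almost surely invariant under $\hat\Theta_s$.

**Step 3: hypersurfaces carry no mass.** We use the following inequality (Xu and Raginsky, 2017, Lemma 1). If a function of two random variables is $\varsigma$-sub-Gaussian under the product of their laws, then its expectations under the joint and product laws differ by at most $\sqrt{2\varsigma^2\mathsf I}$. Since $W_{t,k}$ is centered and uniformly sub-Gaussian,
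$$|\mathbb E[W_{t,k}\phi(Y_{t+1})]|\le C\|\phi\|_\infty\sqrt{\mathsf I(\eta_t;\mathbf z_{t+1})}.$$
On the other hand, (14) and Theorem 1 give, uniformly in $t$,
$$\mathbb E[W_{t,k}\phi(Y_{t+1})]=-\sqrt{h\varepsilon}\,\mathbb E\big[(\partial_{q\Omega e_k}\phi)(\hat\Lambda Y_t)\big]+o(\sqrt\varepsilon).$$
Average over $t$, apply Cauchy–Schwarz and Lemma 10, and pass to the limit. For $\mathsf e=q\Omega e_k$, we obtain
$$\Big|\int\partial_{\mathsf e}\phi\,d\bar\Pi\Big|\le C_{\mathsf e}\|\phi\|_\infty,\tag{15}$$
with $C_{\mathsf e}$ independent of $\phi$. Multiplication by $i$ belongs to the torus, so (15) also holds for $\mathsf e=iq\Omega e_k$. These directions span $\mathbb C^d$ over $\mathbb R$. Thus (15) holds for every $\mathsf e$.

Let $A$ be a smooth real function on $\mathcal Y$, and let $0\le\psi\in C_c^\infty(\mathcal Y)$. Applying (15) to $\psi\,(\partial_{\mathsf e}A)\arctan(A/s)$ gives
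$$\int\psi\,\frac{(\partial_{\mathsf e}A)^2}{1+A^2/s^2}\,d\bar\Pi=O(s).$$
Letting $s\to0$, we conclude that
$$\bar\Pi(A=0,\ \nabla_\zeta A\ne0)=0.\tag{16}$$

**Step 4: the diagonal carries no mass.** Put
$$A_k(Y)=\sum_jS_{kj}\big(2\operatorname{Re}(\bar\zeta_ju_j)+\rho|u_j|^2\big),\qquad\text{so that}\qquad (SI')_k-(SI)_k=\rho A_k.$$
The gradient of $A_k$ in $\zeta_j$ is $2S_{kj}u_j$. By (A3) and Lemma 6, no $S_{kj}$ is zero, so $\nabla_\zeta A_k$ never vanishes. Applying (16) to $A_k$ and to $\operatorname{Re}\zeta_k$ shows that $A_k\zeta_k\ne0$ almost everywhere.

The boundary $\{\rho=0\}$ is invariant under the flow. On it,
$$\tilde u_k(s)=e^{is(SI)_k}(u_k+isA_k\zeta_k),\qquad A_1(\hat\Theta_sY)=A_1(Y)/|\tilde u(s)|.$$
Thus $|\tilde u(s)|\to\infty$ and $A_1(\hat\Theta_sY)\to0$ for almost every boundary point. By invariance and dominated convergence, $\int_{\{\rho=0\}}\min(1,|A_1|)\,d\bar\Pi=0$. Since $A_1\ne0$ almost everywhere, $\bar\Pi(\rho=0)=0$.

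**Step 5: independence.** We now have $\rho A_j\zeta_j\ne0$ almost everywhere. For such a point, $\Theta_s(\zeta)_j=\Theta_s(\zeta')_j$ holds for at most countably many $s$. Invariance and Fubini's theorem give $\bar\Pi(u_j=0)=0$.

For $\mathbf m\in\mathbb Z^d\setminus\{0\}$, the gradient of $\mathbf m\cdot A$ in $\zeta_j$ is $2(S^\top\mathbf m)_ju_j$. Since $S$ is invertible, (16) gives $\bar\Pi(\mathbf m\cdot A=0)=0$. The relative frequencies $\rho A_1,\dots,\rho A_d$ are therefore rationally independent $\bar\Pi$-almost everywhere. Almost surely, the same holds $\Pi$-almost everywhere.

Take a bounded continuous function of $(\zeta,\zeta')$. Average it over the simultaneous torus action, and then along the flow for a time tending to infinity. By Weyl's equidistribution theorem, the result converges $\Pi$-almost everywhere to its average over independent rotations of all $2d$ coordinates. Both operations preserve its integral. Hence the law of $(\zeta,\zeta')$ under $\Pi$ is invariant under $\mathbb T^{2d}$.

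All oscillating monomials on $\mathbb C^{2d}$ now integrate to zero, so (13) holds for the $2d$ actions. As in part (a), this identifies the law as $\mathcal G\otimes\mathcal G$. ∎

### B.2 An approximate Poisson equation

Let $P$ be the transition operator of one run, and let $\mathcal L=(1-P)/\varepsilon$. A family of polynomials in $(\zeta,\bar\zeta)$, indexed by $(\varepsilon,B)$, is *tame* if its degrees and coefficients are bounded. We write $\approx$ for equality on $\mathcal D$ up to $O(\varepsilon^{1/\delta}\mathcal P)$. Define
$$\varphi(z)=-\tau^{-2}\Sigma^{-1}(\nabla f(x)-\Sigma x).$$

**Lemma 11.** *There are a constant vector $b=\sum_k\beta_k+O(\varepsilon^\delta)$ and a real tame vector $g_1$ such that*
$$\varphi\approx b+\mathcal Lg,\qquad g=\sum_k\beta_kI_k/\sigma_k^2+\varepsilon^\delta g_1.$$

*Proof.* We begin with an observation. Suppose $H=\varepsilon^{-c}\tau^{-j}H_0(z)$, where $c$ and $j$ are fixed and each derivative of $H_0$ is bounded near $0$ uniformly in $(\varepsilon,B)$. If $H=O(\mathcal P)$ on $\mathcal D$, then $H\approx$ a tame polynomial.

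Indeed, expand $H_0(\Psi^{-1}(\tau\zeta))$ to order $l$. The remainder in $H$ is $O(\varepsilon^{-c}\tau^{l-j}|\zeta|^l)$, which is negligible for large fixed $l$. The Taylor polynomial is then uniformly bounded on $|\zeta|\le1$, so its coefficients are bounded.

By (A1), the observation applies to expressions built linearly from $\varphi$, from monomials $\mathsf m$, and from $P\mathsf m$. We use it to show that every monomial has a representation
$$\mathsf m\approx c_{\mathsf m}+\mathcal Lg_{\mathsf m}+\varepsilon^\delta p_{\mathsf m},\tag{17}$$
where $c_{\mathsf m}$ is a bounded constant and $g_{\mathsf m},p_{\mathsf m}$ are tame.

If $\mathsf m$ is oscillating, then $\mathsf m\circ\Lambda=e^{i\vartheta}\mathsf m$, with $e^{i\vartheta}\ne1$ by (A2). Equation (7) gives $P\mathsf m-e^{i\vartheta}\mathsf m=O(\varepsilon^\delta\mathcal P)$. Thus (17) holds with $c_{\mathsf m}=0$ and $g_{\mathsf m}=\varepsilon\mathsf m/(1-e^{i\vartheta})$.

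For $\mathsf m=I^{\mathbf p}$, equation (11) and the observation give (17) by induction on $|\mathbf p|$. In particular, for $\mathsf m=I_k$ we get $c_{\mathsf m}=\sigma_k^2$, and $g_{\mathsf m}-I_k$ is $\varepsilon$ times a tame polynomial. By linearity, (17) extends to all tame polynomials.

Since $x=2\tau\operatorname{Re}\zeta+O(\tau^2|\zeta|^2)$,
$$\varphi=-2\Sigma^{-1}\nabla^3f(0)[\operatorname{Re}\zeta,\operatorname{Re}\zeta,\cdot]+O(\tau\mathcal P)=\sum_k\beta_kI_k/\sigma_k^2+\text{osc}+O(\varepsilon^\delta\mathcal P).$$
Apply the observation to the error and (17) to the displayed monomials. Then apply (17) repeatedly to the remaining tame polynomial. Each application gains a factor $\varepsilon^\delta$, so $\lceil\delta^{-2}\rceil$ applications suffice. Finally, take real parts. ∎

### B.3 Proofs of Theorem 2 and Corollary 3

Summing $v_{t+1}=\gamma v_t-h\nabla g_{\eta_t}(x_t)$ and using (12) gives
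$$h\sum_t\nabla g_{\eta_t}(x_t)=v_{n_0+1}-v_{n+1}-\varepsilon(x_n-x_{n_0})=O_{\mathbb P}(\tau).$$
By definition,
$$x_t=\Sigma^{-1}\nabla g_{\eta_t}(x_t)-B^{-1/2}\Sigma^{-1}W_t(x_t)+\tau^2\varphi(z_t).$$
The martingale $N^{-1/2}\sum_t(W_t(x_t)-W_t)$ is $O_{\mathbb P}(\tau)$. Also, $\tau\sqrt{B/N}=\sqrt{h/(N\varepsilon)}\to0$. Therefore
$$\sqrt{NB}(\bar x_n-\tau^2b)=Z_n+o_{\mathbb P}(1)+\sqrt r\,\sqrt{\frac\varepsilon N}\sum_t(\varphi(z_t)-b).$$

By Lemma 11, telescoping, and $\varepsilon^{1/\delta}\le1/N$,
$$\sqrt{\frac\varepsilon N}\sum_t(\varphi(z_t)-b)=\frac1{\sqrt{N\varepsilon}}\sum_t\big(g(\zeta_{t+1})-Pg(z_t)\big)+o_{\mathbb P}(1).$$
Equations (7) and (10) show that each martingale increment equals $\sqrt\varepsilon\sum_k\beta_k\mu_{t,k}/\sigma_k^2$, up to a centered error $O_*(\varepsilon^{1/2+\delta}\mathcal P)$. This proves (3) with
$$G_n=\frac1{\sqrt N}\sum_t\sum_k\frac{\beta_k}{\sigma_k^2}\,\mu_{t,k}.$$

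We apply the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). It gives a Gaussian limit when the conditional covariances converge in probability to a constant and the conditional Lindeberg condition holds. The latter follows from (12) and the uniform fourth moments of $W$.

The one-step covariances are $\mathbb EWW^\top=\Omega$ and
$$\mathbb E[W_j\mu_k]=\frac{\sqrt h\,\Omega_{jk}}{\sin\theta_k}\operatorname{Im}\zeta_k,\qquad \mathbb E[\mu_j\mu_k]=\frac{h\,\Omega_{jk}}{\sin\theta_j\sin\theta_k}\operatorname{Im}\zeta_j\operatorname{Im}\zeta_k.\tag{18}$$
By Proposition 9(a), the time averages of the two expressions in (18) converge to $0$ and $2\sigma_k^4\mathbf 1\{j=k\}$, respectively. This proves Theorem 2.

Parts (a) and (b) of Corollary 3 follow from (3), by passing to subsequences on which $r$ converges in $[0,\infty]$. For (c), note that $\sqrt r=\alpha\sqrt{N/B}/\sqrt{N\varepsilon}$. Hence
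$$\sqrt{NB}\,\bar x_n=Z_n+o_{\mathbb P}(1)+\alpha\sqrt{N/B}\,\Big(\sum_k\beta_k+o_{\mathbb P}(1)\Big),$$
which gives both implications. ∎

### B.4 Proofs of Theorem 4 and Corollary 5

The assertions about the iterates follow from Proposition 9 and $x/\tau=2\operatorname{Re}\zeta+O(\tau\mathcal P)$.

In case (i), the conditional variance of the martingale $G_n-G_n'$ is at most $C\int|w|^2d\Pi_n$, which tends to zero. Both runs have the same $Z_n$ and $b$. Thus (3) gives $X_n-X_n'\to0$ in probability.

In case (ii), $r\to\infty$, so $(X_n,X_n')=(G_n,G_n')+o_{\mathbb P}(1)$. As in (18), the conditional cross-covariance is a linear combination of the integrals $\int\operatorname{Im}\zeta_j\operatorname{Im}\zeta_k'\,d\Pi_n$. These tend to zero by Proposition 9(c). The martingale central limit theorem gives the product limit.

Let $\phi_n$ be the conditional expectation in (4). The two runs are conditionally i.i.d. given the mini-batches, so
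$$\mathbb E\phi_n^2=\mathbb E[\phi(X_n)\phi(X_n')]\to\Big(\int\phi\,d\mathcal N(0,V_2)\Big)^2.$$
Since also $\mathbb E\phi_n\to\int\phi\,d\mathcal N(0,V_2)$, this proves (4). Applying (4) to characteristic functions proves Corollary 5(a).

For Corollary 5(b), condition on the other $2B-2$ observations in the first two mini-batches. Since $B^{-1/2}\le\varepsilon^{4\delta}$, with probability tending to one they satisfy
$$\Big|B^{-1}\sum_{i\ge2}\nabla f_{\xi_{ti}}(0)\Big|\le\varepsilon^{3\delta},\qquad t=1,2.$$
On this event, $|z_3|\le C\varepsilon^{3\delta}\le\varepsilon^{2\delta}$ for all values of the two remaining observations. The states $z_3,z_3'$ are conditionally i.i.d. and independent of the later mini-batches.

Now $x_2$ is a translate of $-(h/B)\nabla f_{\xi_{11}}(x_1)$. Given $x_2$, the iterate $x_3$ is a translate of $-(h/B)\nabla f_{\xi_{21}}(x_2)$. Since $z_3=(x_3,x_3-x_2)$,
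$$\mathsf H(z_3)=\mathsf H(x_2)+\mathsf H(x_3\mid x_2)\ge-C-2d\log B\ge-n\varepsilon$$
for small $\varepsilon$. Theorem 4(ii), started at time $3$, applies along every sequence of conditioning values in this event. The unconditional limit follows. ∎

## Appendix C Verification of Example 1

The smoothness conditions are immediate, and $L\le\nu+R_0^2/4$ gives $hL<4$. The admissible designs form a connected open set. By strong convexity and the implicit function theorem, $x^*$ is real-analytic on this set. So are $\Omega$ and the derivatives of $f$ at $x^*$.

We express the remaining conditions as the non-vanishing of countably many analytic functions. One of them is $\det\Omega$. For non-resonance, fix $\mathbf m\in\mathbb Z^d\setminus\{0\}$ and consider
$$\prod\Big(\exp\Big(i\sum_k\pm m_k\theta_{\pi(k)}\Big)-1\Big),$$
where the product runs over all signs and all permutations $\pi$. This is a symmetric polynomial in the $\cos\theta_k$, hence a polynomial in $\Sigma$.

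Next consider $\det T$, $\prod_{j,k}T_{jk}$ and $\|\sum_k\beta_k\|^2$. They involve the eigenvectors only through
$$e_ke_k^\top=\prod_{j\ne k}\frac{\Sigma-\kappa_j}{\kappa_k-\kappa_j}.$$
The sum and product of $\kappa(\theta_j+\theta_k)$ and $\kappa(\theta_j-\theta_k)$ are polynomials in $\kappa_j,\kappa_k$. All three quantities are therefore rational and symmetric in the eigenvalues. Each is a quotient of analytic functions of the design, with a denominator that does not vanish under (A2).

An analytic function that is not identically zero vanishes only on a null set. It remains to give, for each quantity, one non-resonant design at which it is nonzero. Let $s_1,\dots,s_d>0$ be small.

First take the observations $\pm a_1,\dots,\pm a_d$, with all others zero, where $[a_1\cdots a_d]=\operatorname{diag}(s_k)O$ and $O$ is orthogonal. Then $x^*=0$, all $c_{jk}$ vanish, and
$$\Omega=\Sigma-\nu I=\frac{\operatorname{diag}(s_k^2)}{2K},\qquad \partial_j^2\partial_k^2f(0)=-\frac1{4K}\sum_{i=1}^da_{ij}^2a_{ik}^2.$$
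The eigenvalues range over an open set, so (A2) can be arranged. Taking $O=I$ gives $\det T\ne0$. Taking $O$ with no zero entry in its first column gives $\prod_{j,k}T_{jk}\ne0$.

Finally, take $a_k=s_ke_k$ for $k\le d$, with all others zero. The loss is then separable and $x_k^*>0$. The third derivative of $\log(1+e^{-s})$ vanishes only at $s=0$, so each $\beta_k$ is a nonzero multiple of $e_k$. Hence $\sum_k\beta_k\ne0$. Each $\kappa_k$ is a continuous non-constant function of $s_k$, so (A2) can again be arranged. ∎
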